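# Modeling Pattern-Free Subsets of a Poset

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let π be a binary word of length at least two. A subset of a finite poset P is *π-free* if its characteristic vector does not spell π along any chain. The convex subsets are the 101-free ones, and Queyranne and Wolsey gave the minimal linear description of their convex hull, with a linear time separation algorithm. We study the convex hull $C_P^\pi$ for every π. We give a minimum cut algorithm for optimization, a compact ideal extended formulation, a complete description in the natural variables by *packing inequalities*, and a strongly polynomial separation algorithm. We then prove a dichotomy. If π is constant, alternating, or of length at most three, we list all facets and separate in linear time. For each other π, already on posets of bounded height, every vector of positive integers occurs, up to scaling, among the coefficients of a facet, and general linear programming feasibility reduces to membership in $C_P^\pi$ with linearly many arithmetic operations.

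**Keywords:** partial order, convex subsets, forbidden subsequence, convex hull, extended formulation, separation algorithms

**Mathematics Subject Classification:** 06A07, 90C27, 90C57

## 1 Introduction

This paper is devoted to the following question.

**Polyhedral Description:** Which linear inequalities describe the subsets of a finite poset that avoid a prescribed binary pattern along every chain?

Let $P=(V,\le)$ be a finite poset. A *pattern* is a word $\pi=\pi_1\cdots\pi_k\in\{0,1\}^k$ with $k\ge2$. A *copy* of π in $x\in\{0,1\}^V$ is a chain $c_1<\dots<c_k$ with $x_{c_j}=\pi_j$ for all $j$. Copies of shorter words are defined in the same way. We identify subsets with their characteristic vectors, and call $x$ *π-free* if it has no copy of π. The convex hull of the π-free vectors is denoted by $C_P^\pi$.

Several classical families have this form. The pattern 10 gives the filters, $1^k$ gives the unions of $k-1$ antichains, 101 gives the convex subsets, and $(10)^r1$ gives the unions of $r$ convex subsets. Other patterns relax these requirements. In project scheduling, for instance, a convex subset is a work package that a subcontractor can carry out without interruption [7]. The pattern $10^{h+1}1$ allows up to $h$ outside activities between two activities of the package on any precedence chain.

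Queyranne and Wolsey [7, Theorem 8] proved that the minimal system for $C_P^{101}$ consists of $x\ge0$ and the inequalities $x_{c_1}-x_{c_2}+\dots+x_{c_\ell}\le1$ for all chains of odd length $\ell$, and that separation takes linear time. This polytope had also been described by Gröflin [3], who later treated unions of $r$ convex subsets [4]. Alternating patterns of even length give faces of the latter polytopes. The patterns 10 and 11 give the order and chain polytopes [10], and $1^k$ belongs to the theory of Greene and Kleitman [2]; see [9, Chapter 14]. All these patterns are constant or alternating. We know of no earlier description for any other pattern.

Our main result, Theorem 10, describes $C_P^\pi$ for **every** pattern and every finite poset by a single family of *packing inequalities*. It also determines the patterns whose facets remain simple. Call π *tame* if it is constant, alternating, or of length at most three, and *wild* otherwise. For tame patterns we give the minimal system, whose coefficients are at most $|V|$ in absolute value. For each wild pattern we show that facets realize arbitrary positive ratios of coefficients, including ratios exponential in $|V|$.

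As in [7], three companion problems enter the proof.

**Separation Problem:** Test whether a point $\bar x$ lies in $C_P^\pi$, and find a valid inequality that cuts it off if it does not.

**Optimization Problem:** For element weights of either sign, find a π-free subset of largest weight.

**Extended Formulation:** Express $C_P^\pi$ as the projection of a polytope with polynomially many variables and inequalities.

The poset is given by an acyclic digraph $(V,A)$ whose directed paths define the order, such as its Hasse diagram. Its *size* is $|P|=|V|+|A|$, and its *height* is the largest cardinality of a chain. Running times count arithmetic operations and comparisons.

Section 2 solves the optimization problem by one minimum cut and proves a min-max relation. Section 3 gives an extended formulation of size $O(k|P|)$ which is *ideal*, meaning that its extreme points are integer. Section 4 derives the packing inequalities and a strongly polynomial separation algorithm. Section 5 gives the facets and linear time separation for tame patterns. Section 6 shows how a wild pattern encodes systems of linear inequalities. Section 7 assembles the main theorem.

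## 2 The Maximum-Weight Pattern-Free Subset Problem

Freeness can be certified by recording how much of π has been read on entering and on leaving each element. Winter [12] uses a similar division into phases for colorings of the Boolean lattice.

**Lemma 1.** *A vector $x\in\{0,1\}^V$ is π-free if and only if it has a* certificate, *that is, integers $s_v,t_v\in\{0,\dots,k-1\}$ such that*

$$t_u\le s_v\qquad\text{for all }(u,v)\in A,\tag{1}$$

$$t_v=s_v+1,\quad\text{or}\quad t_v=s_v\text{ and }x_v\ne\pi_{s_v+1},\qquad\text{for all }v\in V.\tag{2}$$

*Given a certificate, every chain $c_1<\dots<c_k$ has an index $j$ with $s_{c_j}=j-1$ and $x_{c_j}\neq\pi_j$.*

*Proof.* Let $x$ be π-free. Let $s_v$ be the length of the longest prefix of π with a copy strictly below $v$, and $t_v$ that of the longest prefix with a copy at or below $v$. These numbers satisfy (1) and (2). We call them the *canonical* certificate.

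Conversely, a certificate satisfies $t_u\le s_v$ whenever $u<v$. Given a chain of length $k$, let $j$ be the first index with $t_{c_j}<j$. It exists because $t_{c_k}\le k-1$. Then $s_{c_j}\ge j-1$, so $s_{c_j}=t_{c_j}=j-1$, and (2) gives $x_{c_j}\ne\pi_j$. □

Let $\xi\in\{0,1\}^V$ and $w\in\mathbb R_+^V$. A *$w$-packing* assigns nonnegative multiplicities to the copies of π in ξ so that, for every $v$ and $j$, the copies having $v$ in position $j$ have total multiplicity at most $w_v$. Its *value* is the sum of all multiplicities. The capacity $w_v$ is thus available separately for each position.

For total orders and unit weights, the following min-max relation is due to Ron and Rosin [8]. The repair step in its proof generalizes the extension property known for alternating patterns [1].

**Theorem 2.** *The minimum of $\sum_v w_v|x_v-\xi_v|$ over all π-free $x$ equals the maximum value of a $w$-packing. If $w$ is integer, some maximum packing is integer. A maximum-weight π-free subset can be found by one minimum cut computation in a network with $O(k|P|)$ arcs.*

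*Proof.* Let $x$ be π-free, and fix a certificate. Charge each copy in a $w$-packing to the element $c_j$ given by Lemma 1. An element $v$ is charged only if $x_v\ne\xi_v$, and only by copies in which it has position $s_v+1$. Hence the minimum is at least the maximum.

Form a network with a source, a sink, and nodes $v_j^-,v_j^+$ for $v\in V$ and $0\le j\le k$. It has arcs of infinite capacity

- from the source to every $v_0^-$, and from every $v_k^+$ to the sink;
- from $v_j^-$ to $v_j^+$, and from $u_j^+$ to $v_j^-$ for $(u,v)\in A$.

It also has an arc of capacity $w_v$ from $v_{j-1}^-$ to $v_j^+$ whenever $\xi_v=\pi_j$. The finite arcs of a source-sink path trace a copy of π in ξ, and every copy arises in this way. A maximum flow therefore decomposes into a $w$-packing of the same value ν, which can be taken integer if $w$ is integer.

Let $D$ be the set of elements having a finite arc in a fixed minimum cut. Then $w(D)\le\nu$, and $D$ meets every copy of π in ξ. Let $s_v\le k-1$ be the length of the longest prefix of π with a copy in ξ that avoids $D$ and lies strictly below $v$. Put

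$$x_v=\begin{cases}\xi_v&v\notin D,\\ 1-\pi_{s_v+1}&v\in D,\end{cases}\qquad t_v=s_v+\mathbf 1\{x_v=\pi_{s_v+1}\}.$$

If $t_v>s_v$, then $v\notin D$. So for every $v$, the prefix of length $t_v$ has a copy in ξ that avoids $D$ and lies at or below $v$. This gives $t_v\le k-1$ and (1), while (2) holds by definition. Thus $x$ is π-free and $\sum_v w_v|x_v-\xi_v|\le w(D)\le\nu$.

Finally, for weights $\beta\in\mathbb R^V$, take $w_v=|\beta_v|$ and $\xi_v=\mathbf 1\{\beta_v>0\}$. Then

$$\beta\cdot x=\beta\cdot\xi-\sum_v w_v|x_v-\xi_v|\qquad\text{for all }x\in[0,1]^V,\tag{3}$$

so the vector constructed above has maximum weight. □

**Remark.** Forbidding two patterns can make optimization NP-hard. Forbid 101 and 010, and let a graph be given. For each node $i$ take elements $u_i<v_i$ and two incomparable elements between them, fixed by large weights to 0 and 1. This forces $x_{v_i}=1-x_{u_i}$. For each edge $ij$ add an element that lies above $u_i$ and a new element fixed to 0, and below $v_j$ and a new element fixed to 1. It has a feasible value exactly when $x_{u_i}=0$ or $x_{u_j}=0$. Maximizing $\sum_i x_{u_i}$ is therefore the stable set problem.

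## 3 Extended Formulation

We encode a certificate by $a_{v,j}=\mathbf 1\{s_v\ge j\}$ and $b_{v,j}=\mathbf 1\{t_v\ge j\}$ for $1\le j\le k-1$. Write $a_v,b_v\in\mathbb R^{k-1}$ for these vectors, and set $a_{v,0}=1$ and $b_{v,k}=0$. For $\eta\in\{0,1\}$ define

$$\Lambda_\eta(a_v,b_v)=\sum_{j:\ \pi_j=\eta}(a_{v,j-1}-b_{v,j}).$$

Let $E_P^\pi$ be the set of real vectors $(x,a,b)$ satisfying

$$1\ge b_{v,1}\ge a_{v,1}\ge b_{v,2}\ge\dots\ge b_{v,k-1}\ge a_{v,k-1}\ge0\qquad(v\in V),\tag{4}$$

$$b_u\le a_v\qquad((u,v)\in A),\tag{5}$$

$$\Lambda_0(a_v,b_v)\le x_v,\qquad \Lambda_1(a_v,b_v)\le 1-x_v\qquad(v\in V).\tag{6}$$

The slacks of the two inequalities in (6) add up to

$$1-\Lambda_0(a_v,b_v)-\Lambda_1(a_v,b_v)=\sum_{j=1}^{k-1}(b_{v,j}-a_{v,j}).\tag{7}$$

From now on, θ denotes a uniform random number in $(0,1)$.

**Theorem 3.** *The polytope $E_P^\pi$ has integer extreme points, and its projection onto the variables $x$ is $C_P^\pi$.*

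*Proof.* For integer points, (4) says that $s_v\le t_v\le s_v+1$, and (5) is (1). The term $a_{v,j-1}-b_{v,j}$ is 1 if $s_v=t_v=j-1$ and 0 otherwise, so (6) completes (2). Thus the integer points are exactly the π-free vectors with their certificates.

Let $(x,a,b)\in E_P^\pi$. Round each coordinate of $(a,b)$ to 1 if it is at least θ, and to 0 otherwise. The result $(a^\theta,b^\theta)$ satisfies (4) and (5) and has mean $(a,b)$. Write

$$x_v=(1-\mu_v)\Lambda_0(a_v,b_v)+\mu_v\bigl(1-\Lambda_1(a_v,b_v)\bigr),\qquad 0\le\mu_v\le1.$$

With a coin independent of θ, put $X_v=1-\Lambda_1(a_v^\theta,b_v^\theta)$ with probability $\mu_v$, and $X_v=\Lambda_0(a_v^\theta,b_v^\theta)$ otherwise. By (7), $(X,a^\theta,b^\theta)$ is an integer point of $E_P^\pi$. Its mean is $(x,a,b)$. □

## 4 Packing Inequalities

Let $\mathcal K$ be a finite multiset of chains of length $k$, and let $n_j(v)$ count those having $v$ in position $j$. Put $w_v^\eta=\max\{n_j(v):\pi_j=\eta\}$, with value 0 if η does not occur in π. The *packing inequality* of $\mathcal K$ is

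$$\sum_{v\in V}\bigl(w_v^1(1-x_v)+w_v^0x_v\bigr)\ge|\mathcal K|.\tag{8}$$

For a single chain, (8) says that the chain does not spell π. Adding these conditions over $\mathcal K$ would give coefficients that are sums over positions, and (8) replaces each sum by a maximum. For $\pi=101$, the chains $(c_1,c_2,c_3),(c_3,c_4,c_5),\dots$ give the alternating inequalities of [7].

**Theorem 4.** *The polytope $C_P^\pi$ is full-dimensional. It is defined by $0\le x\le1$ and the packing inequalities, of which those with $|\mathcal K|\le|V|!$ suffice. Its separation problem is solvable in strongly polynomial time, even when π is part of the input.*

*Proof.* If π has two ones, the empty set and all singletons are π-free. If it has two zeros, their complements are. Otherwise π is 10 or 01, and the final or initial segments of a linear extension are π-free. Each case gives $|V|+1$ affinely independent points.

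For validity, let $x$ be π-free and charge each chain of $\mathcal K$ to the element given by Lemma 1. An element $v$ is charged at most $n_{s_v+1}(v)$ times, and only if $\pi_{s_v+1}=1-x_v$. Its charge is therefore at most its term in (8).

For completeness, let $\beta\cdot x\le\beta_0$ define a facet. We may take the entries of β to be minors of order $|V|-1$ of a matrix of differences of 0/1 vectors. They are then integers of absolute value at most $(|V|-1)!$. By (3), on the unit cube the inequality reads $\sum_v w_v|x_v-\xi_v|\ge\nu$, where $\nu\le|V|!$ is the minimum in Theorem 2. Let $\mathcal K$ be an integer $w$-packing of value ν. Then $w_v^{\xi_v}\le w_v$ and $w_v^{1-\xi_v}=0$ for all $v$. So (8) and the bounds imply the facet inequality.

For separation, write (4)–(6) as $My\le d+M'x$ with $y=(a,b)$. By Farkas' lemma and Theorem 3, $\bar x\notin C_P^\pi$ exactly when

$$\min\Bigl\{\lambda\cdot(d+M'\bar x):\ \lambda M=0,\ \lambda\ge0,\ \sum_i\lambda_i\le1\Bigr\}<0.$$

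An optimal λ then gives the violated valid inequality $\lambda\cdot(d+M'x)\ge0$. The constraint matrix has entries in $\{0,\pm1\}$. Tardos [11] showed that such linear programs are solvable in strongly polynomial time, whatever their objective and right-hand side. □

## 5 Tame Patterns: Facets and their Separation

Complementing π corresponds to the map $x\mapsto1-x$, and reversing π corresponds to reversing the order. Up to these symmetries, the tame patterns are 10, $1^k$, $1010\cdots$ of length $k\ge3$, and 110.

For 10, the minimal system consists of $x_u\le x_v$ for cover relations $u<v$, $x_v\ge0$ for minimal $v$, and $x_v\le1$ for maximal $v$ [10]. To separate, one checks the bounds and the arcs of $A$. The descriptions in the next two lemmas are also known, or follow from the work cited in the Introduction. We include short proofs that cover minimality and separation.

A set is *tight* for an inequality if it is π-free and satisfies the inequality with equality. Since $C_P^\pi$ is full-dimensional, a valid inequality defines a facet if every equation $\beta\cdot x=\beta_0$ satisfied by its tight sets is a multiple of it. In all three lemmas π has two ones, so the empty set and the singletons show that each $x_v\ge0$ defines a facet.

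**Lemma 5.** *For $\pi=1^k$, the minimal system consists of $x\ge0$, the inequalities $\sum_{v\in c}x_v\le k-1$ for maximal chains $c$ with at least $k$ elements, and the bounds $x_v\le1$, which for $k=2$ are kept only for isolated $v$. Separation takes linear time.*

*Proof.* The system is valid, and it implies $x\le1$ and $\sum_{v\in c}x_v\le k-1$ for every chain. Given $x\in[0,1]^V$, compute

$$G(v)=\max\bigl(\{0\}\cup\{F(u):(u,v)\in A\}\bigr),\qquad F(v)=G(v)+x_v.$$

If some $F(v)>k-1$, backtracking finds a violated chain inequality. Otherwise put

$$X_v=\lfloor F(v)+\theta\rfloor-\lfloor G(v)+\theta\rfloor.\tag{9}$$

This is a 0/1 vector with mean $x$. Since $F(u)\le G(v)$ for $u<v$, its sum along any chain is at most $k-1$. Hence $x\in C_P^\pi$.

For a listed chain $c$, all its $(k-1)$-element subsets are tight, so β is constant on $c$. Any $u\notin c$ is incomparable with some $v\in c$. Adding $u$ to such a subset containing $v$ keeps it tight, so $\beta_u=0$. For a listed bound $x_v\le1$, use the tight sets $\{v\}$ and $\{u,v\}$. □

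**Lemma 6.** *Let $\pi=1010\cdots$ have length $k\ge3$, and let $r=\lfloor(k-1)/2\rfloor$. The minimal system consists of $0\le x\le1$ and*

$$\sum_{i=1}^{\ell}(-1)^{i-1}x_{c_i}\le r\tag{10}$$

*for all chains $c_1<\dots<c_\ell$ with $\ell\ge k$ and $\ell\equiv k\pmod2$. Separation takes linear time.*

*Proof.* Inequality (10) is the packing inequality of the chains $(c_{2e+1},\dots,c_{2e+k})$ for $0\le e\le(\ell-k)/2$. For shorter chains of the same parity it follows from the bounds.

Given $x\in[0,1]^V$, we use the recursion of [7]:

$$G(v)=\max\bigl(\{0\}\cup\{G(u),\,F(u)-x_v:(u,v)\in A\}\bigr),\qquad F(v)=G(v)+x_v.$$

Here $F(v)$ and $G(v)$ are the largest alternating sums over odd and even chains at or below $v$, respectively. Both functions are order-preserving. Either backtracking finds a violated inequality (10), or $F\le r$ (for odd $k$) or $G\le r$ (for even $k$).

In the latter case define $X$ by (9). Along a copy $c$ of π in $X$, induction would give $\lfloor F(c_{2i-1})+\theta\rfloor\ge i$ and $\lfloor G(c_{2i})+\theta\rfloor\ge i$. At $c_k$ this lower bound is $r+1$, a contradiction. So $X$ is π-free and $x\in C_P^\pi$.

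The initial and final segments of a linear extension that contain $v$ show that $x_v\le1$ defines a facet.

Now fix a chain in (10). Call integers $0\le p_1<\dots<p_{k-1}\le\ell$ *admissible* if $p_j\equiv j-1\pmod 2$ for all $j$, and put $\varphi(c_i)=|\{j:p_j<i\}|$. Extend φ to an order-preserving map $V\to\{0,\dots,k-1\}$, for example by taking maxima over the chain elements below, and let $x=\varphi\bmod2$. This vector is π-free, because φ would increase strictly from at least 1 along a copy. It is tight, because $x_{c_i}=\sum_j(-1)^{j-1}\mathbf 1\{p_j<i\}$ gives the left side of (10) the value

$$\sum_{j=1}^{k-1}(-1)^{j-1}\bigl((\ell\bmod2)-(p_j\bmod2)\bigr)=r.$$

Write $\ell=k-2+2m$ with $m\ge1$. Since $k\ge3$, each $p\in\{0,\dots,\ell-2\}$ equals $j-1+2e$ for some $1\le j\le k-1$ and $0\le e<m$. Take $p_i=i-1$ for $i<j$ and $p_i=i-1+2m$ for $i>j$. Both $p_j=p$ and $p_j=p+2$ then give admissible sequences. In particular, each of $0,\dots,\ell$ occurs in some admissible sequence.

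For $u\notin c$, choose an admissible sequence in which some $p_j$ is the number of chain elements below $u$. Let $\varphi(v)$ be the maximum of 0, the values $\varphi(c_i)$ with $c_i\le v$, and, if $u\le v$, the number $j$. This is an order-preserving extension with $\varphi(u)=j$ and $\varphi(v)\le j-1$ for $v<u$. Lowering $\varphi(u)$ to $j-1$ gives another one, so $\beta_u=0$. The pairs of sequences above now give $\beta_{c_{p+1}}+\beta_{c_{p+2}}=0$ for $0\le p\le\ell-2$. Hence (10) defines a facet. □

The remaining pattern needs inequalities that are not supported on chains and whose coefficients need not be $\pm1$. A *comb* is a chain $c_0<\dots<c_r$, with $r\ge0$, together with elements $d_i>c_i$ for $1\le i\le r$, not necessarily distinct. Its inequality is

$$x_{c_0}+\sum_{i=1}^r(x_{c_i}-x_{d_i})\le1.\tag{11}$$

The comb is *reduced* if

- (a) no $d_i$ lies on the chain;
- (b) $d_i>c_{i+1}$ implies $d_i=d_{i+1}$;
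- (c) no element $u$ off the chain with $c_i<u<d_i$ for some $i$ is comparable with all elements of the chain.

**Lemma 7.** *For $\pi=110$, the minimal system consists of $x\ge0$ and the inequalities (11) of the reduced combs. Separation takes linear time.*

*Proof.* For $r=0$, (11) is a bound. For $r\ge1$, it is the packing inequality of the chains $(c_{i-1},c_i,d_i)$.

The union of a filter and an antichain is 110-free. Indeed, if it contains $u<v$, then one of them, and hence everything above $v$, is in the filter.

Given $x\ge0$, compute $f(v)=\min\{x_u:u\ge v\}$ by a backward pass, and then

$$G(v)=\max\bigl(\{f(v)\}\cup\{F(u):(u,v)\in A\}\bigr),\qquad F(v)=G(v)+x_v-f(v).$$

Backtracking writes $F(v)$ as $x_{c_0}+\sum_{i\ge1}(x_{c_i}-f(c_i))$ along a chain. After the zero terms of the sum are dropped, this is the left side of a comb inequality. So $F(v)>1$ yields a violated inequality. If $F\le1$, the set

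$$\{v:\theta\le f(v)\}\cup\{v:G(v)<\theta\le F(v)\}$$

is the union of a filter and an antichain, and it contains each $v$ with probability $x_v$. Thus the comb inequalities and $x\ge0$ define $C_P^{110}$, and separation takes linear time.

*Only reduced combs are needed.* If $d_i=c_j$, replace $d_i$ by $d_j$ and delete the pair $(c_j,d_j)$. This shortens the comb and leaves (11) unchanged, so we may assume (a). If (b) fails at $i$, then (11) is the average of the two comb inequalities obtained by using $d_i$ twice or $d_{i+1}$ twice. If (c) fails, then (11) is the average of the comb inequality with $d_i$ replaced by $u$ and the one with the pair $(u,d_i)$ inserted. In both cases the two inequalities are distinct and have right side 1, so (11) does not define a facet.

*Reduced combs define facets.* Call $i\in\{1,\dots,r+1\}$ a *start* if $i=1$, $i=r+1$, or $d_{i-1}\ne d_i$. For a start $i\le r$, let $U_i=\{v:v\ge c_i\}$, and let $U_{r+1}=\emptyset$. If $d_h>c_i$ for some $h<i$, repeated use of (b) gives $d_h=\dots=d_i$, which is impossible at a start. By this and (a), $U_i$ contains $c_h$ and $d_h$ when $h\ge i$, and neither of them when $h<i$. Hence $\{c_0\}\cup U_i$ is tight.

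The singletons $\{c_h\}$ are tight, so $\beta_{c_h}=\beta_0$ for all $h$. Let $u$ lie outside the comb. If $u$ is incomparable with some $c_h$, then $\{c_h,u\}$ is tight and $\beta_u=0$. Otherwise let $i$ be the least index with $u<d_i$, or $r+1$ if there is none. This is a start, and $u\notin U_i$ by (c). The filter $U=U_i\cup\{v:v\ge u\}$ contains no $c_h$ or $d_h$ with $1\le h<i$, and $u$ is minimal in it. So $\{c_0\}\cup U$ and $\{c_0\}\cup(U\setminus\{u\})$ are both tight, and again $\beta_u=0$.

Finally, comparing $\{c_0\}\cup U_i$ with $\{c_0\}\cup U_{i'}$ for consecutive starts $i<i'$ gives $\beta_{d_i}=-(i'-i)\beta_0$. The equation is therefore a multiple of (11). □

## 6 Wild Patterns and Linear Systems

A wild pattern has three consecutive letters that are neither constant nor alternating, and hence a wild factor (consecutive subword) of length four. Up to complementation and reversal, this factor is one of

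$$1110,\qquad1101,\qquad1100,\qquad1001.\tag{12}$$

We first show that, for these four patterns, fixing natural variables can impose arbitrary bounds on the auxiliary variables of Section 3. Let $T=\{y\in\mathbb R^3:1\ge y_1\ge y_2\ge y_3\ge0\}$.

**Lemma 8.** *Let π be in (12), and let $y_v^-,y_v^+\in T$ for $v\in V$. In linear time one can extend $P$ to a poset $P^+$, increasing the height by at most 9, and assign values $x^0$ to the new elements, so that the following are equivalent for every $x\in\mathbb R^V$:*

*(i) $(x,x^0)\in C_{P^+}^\pi$;*

*(ii) there is $(x,a,b)\in E_P^\pi$ with $y_v^-\le a_v$ and $b_v\le y_v^+$ for all $v\in V$.*

*Proof.* A *gadget* consists of disjoint chains $L,B_1,B_2,B_3$, with an arc from the top of $L$ to the bottom of each $B_j$. The chain $B_j$ has $4-j$ elements, and $L$ has as many elements as the vector γ in the table below has entries.

For $s\in\{0,1,2,3\}$, call a 0/1 labeling of the gadget *$s$-split* if $L$ has no copy of $\pi_1\cdots\pi_{s+1}$ and no $B_j$ has a copy of $\pi_{s+1}\cdots\pi_4$. The *score* of $L$ is the inner product of its labels, read upwards, with γ. The score of $B_j$ is the number of positions in which its labels agree with $\pi_{j+1}\cdots\pi_4$. All four scores are affine functions of the labels.

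Let $g(s)$ and $h_j(s)$ be the maximum scores of $L$ and $B_j$ over the $s$-split labelings. Inspection of these short words gives the following values for $s=0,1,2,3$.

| π | γ | maximizers on $L$ | $g$ | $h_1$ | $h_2$ | $h_3$ |
|---|---|---|---|---|---|---|
| 1110 | (1,1,1) | 000, 100, 110, 111 | 0,1,2,3 | 3,2,2,2 | 2,2,1,1 | 1,1,1,0 |
| 1101 | (1,1,1,1,−2) | 00000, 10000, 11111, 11110 | 0,1,2,4 | 3,2,2,1 | 2,2,1,1 | 1,1,1,0 |
| 1100 | (1,1,1,1,1,−3) | 000000, 100000, 111111, 111110 | 0,1,2,5 | 3,2,2,1 | 2,2,1,0 | 1,1,1,0 |
| 1001 | (3,−1,−1) | 000, 111, 110, 100 | 0,1,2,3 | 3,2,2,2 | 2,2,1,1 | 1,1,1,0 |

In every case,

$$g(s)+h_1(s)+h_2(s)+h_3(s)=6.\tag{13}$$

The four chains are constrained separately, so some $s$-split labeling $\Gamma^s$ attains all four maxima. For $y\in T$, let $\sigma(y)=|\{j:y_j\ge\theta\}|$. A gadget *set to $y$* receives the values $\mathbb E\,\Gamma^{\sigma(y)}$, which depend affinely on $y$.

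For each $v$ add two gadgets. The first is set to $y_v^-$ and has an arc from the top of its chain $L$ to $v$. The second is set to $y_v^+$ and has arcs from $v$ to the bottoms of its chains $B_j$. This defines $P^+$ and $x^0$.

(ii) ⇒ (i). Round $(x,a,b)$ as in Theorem 3, obtaining $X$ with a certificate $(s,t)$. With the same θ, label each gadget set to $y$ by $\Gamma^{\sigma(y)}$. On $L$, use the canonical certificate of that chain, whose values are at most $\sigma(y)$. On $B_j$, enter with the value $\sigma(y)$ and add 1 whenever the next letter of π is read. These values stay at most 3, because the labeling is $\sigma(y)$-split. The bounds in (ii) give $\sigma(y_v^-)\le s_v$ and $t_v\le\sigma(y_v^+)$, so (1) holds on the connecting arcs. We obtain a random π-free vector on $P^+$ with mean $(x,x^0)$.

(i) ⇒ (ii). Take a random π-free vector on $P^+$ with mean $(x,x^0)$, together with its canonical certificate. Restricting to $V$ and averaging gives $(x,a,b)\in E_P^\pi$, where $a_{v,j}=\Pr(s_v\ge j)$ and $b_{v,j}=\Pr(t_v\ge j)$.

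Consider a gadget set to $y$. The bottoms of its three chains $B_j$ have the same predecessors, and hence the same value τ of $s$. The labeling of the gadget is τ-split, so its scores are at most $g(\tau)$ and $h_j(\tau)$. The expected scores are determined by $x^0$, and equal $\mathbb E\,g(\sigma(y))$ and $\mathbb E\,h_j(\sigma(y))$. By (13), both the expected scores and their expected upper bounds sum to 6. Therefore

$$\mathbb E\,h_j(\tau)=\mathbb E\,h_j(\sigma(y))\qquad(j=1,2,3).$$

Now

$$\mathbb E\,h_j(\tau)=h_j(0)-\sum_{i=1}^3\bigl(h_j(i-1)-h_j(i)\bigr)\Pr(\tau\ge i),$$

and the difference in parentheses is 0 for $i<j$ and 1 for $i=j$. The three equations thus form a nonsingular triangular system, whose solution is $\Pr(\tau\ge j)=y_j$. We have $\tau\le s_v$ in the first gadget of $v$, and $t_v\le\tau$ in the second. This gives the bounds in (ii). □

A *ternary system* has variables $z\in[0,1]^n$ and a list of rows $R\subseteq\{1,\dots,n\}$ with $1\le|R|\le3$. Write $z(R)=\sum_{i\in R}z_i$. Each row is either a *lower row*, imposing $z(R)\ge\rho_R$, or an *upper row*, imposing $z(R)\le\rho_R$. We always assume $0\le\rho_R\le|R|$.

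**Lemma 9.** *Fix a wild pattern π. From the variables and rows of a ternary system one can construct, in linear time, a poset $P$ of height at most $k+12$ and an affine map $\rho\mapsto x(\rho)$ such that the system is feasible if and only if $x(\rho)\in C_P^\pi$. Each $\rho_R$ enters exactly one coordinate of $x(\rho)$, distinct rows use distinct coordinates, and all lower rows have the same nonzero coefficient.*

*Proof.* Suppose that $\pi=\omega\pi'\omega'$. Put a chain labeled ω below a given poset and a chain labeled $\omega'$ above it. A labeling of the given poset is $\pi'$-free exactly when its extension is π-free, because the part $\pi'$ of a copy of π has at least $|\omega|$ elements below it and $|\omega'|$ above it. Fixing the new labels defines a face of the polytope. By this observation and the two symmetries, it suffices to treat the patterns (12), with height at most 16.

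*An auxiliary system.* Create a *link* element $v_i$ for each variable. For each row $R$, create a chain of elements $(R,i)$, $i\in R$, ordered by $i$. Add an arc from $(R,i)$ to $v_i$ if $R$ is a lower row, and from $v_i$ to $(R,i)$ if it is an upper row. The resulting poset $Q$ has height at most 7.

For $e=(R,i)$, let $\rho_e=0$ unless $i=\max R$. In that case, let $\rho_e=\rho_R$ for a lower row and $\rho_e=|R|-\rho_R$ for an upper row.

Each element $e$ has vectors $a_e,b_e\in\mathbb R^3$. We write $\Delta_j=b_j-a_j$, omitting $e$. The next table specifies four coordinate indices and one inequality for each element.

| π | $p,q,p',q'$ | lower $e=(R,i)$ | link $v_i$ | upper $e=(R,i)$ |
|---|---|---|---|---|
| 1110 | 1,2,1,2 | $\Delta_1+\Delta_2\ge1+\rho_e$ | $\Delta_1+\Delta_2\ge1$ | $\Delta_1+\Delta_2\ge1+\rho_e$ |
| 1101 | 1,2,1,3 | $\Delta_1+b_2\ge i+1+\rho_e$ | $b_3-a_2\ge0$ | $\Delta_1-a_3\ge\rho_e-i$ |
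| 1100 | 1,2,3,2 | $\Delta_1+b_2\ge i+1+\rho_e$ | $\Delta_1+b_2\ge i+1$ | $\Delta_3-a_2\ge\rho_e-i$ |
| 1001 | 2,3,2,1 | $\Delta_2+b_3\ge i+1+\rho_e$ | $b_1-a_3\ge0$ | $\Delta_2-a_1\ge\rho_e-i$ |

Coordinates $q,q'$ will carry the variables $z_i$, and coordinates $p,p'$ will accumulate the row sums. Each element also has a box in $\mathbb R^3$:

- For a lower element $(R,i)$, coordinate $p$ lies in $[0,|R|]$, coordinate $q$ lies in $[i,i+1]$, and the remaining coordinate is 0.
- For a link $v_i$, coordinates $q,q'$ lie in $[i,i+1]$, coordinate $p$ lies in $[3,4]$, and the remaining coordinate, if any, is 4.
- For an upper element $(R,i)$, coordinate $p'$ lies in $[4,4+|R|]$, coordinate $q'$ lies in $[i,i+1]$, and the remaining coordinate is $n+4$.

The auxiliary system requires the inequalities of the table, $a_e\le b_e$ with both vectors in the box of $e$, and $b_e\le a_{e'}$ for every arc $(e,e')$.

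*From the auxiliary system to the ternary system.* Given a solution, put $z_i=a_{v_i,q}-i\in[0,1]$. At a link we have $b_{q'}\ge a_q$, by the table if $q\ne q'$ and by $a\le b$ otherwise. The arcs then give $b_q\le i+z_i$ at lower elements $(R,i)$, and $a_{q'}\ge i+z_i$ at upper ones. The table and the boxes now imply

$$\Delta_p\ge1-z_i+\rho_e\ \text{ at lower elements},\qquad \Delta_{p'}\ge z_i+\rho_e\ \text{ at upper elements}.\tag{14}$$

Along the chain of $R$, the left sides sum to at most $|R|$. Hence $z(R)\ge\rho_R$ for lower rows, and $z(R)\le\rho_R$ for upper rows.

*From the ternary system to the auxiliary system.* Given a solution $z$, make the following choices.

- At a lower element, take $a_q=i$ and $b_q=i+z_i$.
- At a link, take $a_j=b_j=i+z_i$ for $j\in\{q,q'\}$, and $a_p=3$, $b_p=4$.
- At an upper element, take $a_{q'}=i+z_i$ and $b_{q'}=i+1$.
- Along a lower row, lay the intervals $[a_p,b_p]$ end to end from 0. Along an upper row, lay the intervals $[a_{p'},b_{p'}]$ end to end from 4. Choose their lengths to give equality in (14).

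The intervals fit in their boxes because $z$ satisfies the rows. The arc constraints hold coordinate by coordinate, using $p,p'\notin\{q,q'\}$ and the fact that $i$ increases along each row. Every inequality of the table holds with equality, except at the links for 1100, where the slack is $z_i\le1=\Delta_1$. In particular,

$$\text{each inequality of the table has slack at most }\Delta_1+\Delta_2+\Delta_3.\tag{15}$$

*Embedding in the extended formulation.* Let $\varepsilon=1/(4(n+7))$ and $\iota(y)=(\tfrac34,\tfrac12,\tfrac14)+\varepsilon y$. All boxes lie in $[0,n+7]^3$. So ι maps them into $T$, and $(\iota(a_e),\iota(b_e))$ satisfies (4) whenever $a_e\le b_e$ lie in the box of $e$.

Associate the letter $\eta=\pi_p$ with lower elements, $\eta=\pi_{q'}$ with links, and $\eta=\pi_{p'}$ with upper elements. The linear parts of the functions $-\Lambda_\eta$ that occur are as follows.

| π | $\eta=1$ | $\eta=0$ |
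|---|---|---|
| 1110 | $\Delta_1+\Delta_2+b_3$ | not used |
| 1101 | $\Delta_1+b_2-a_3$ | $b_3-a_2$ |
| 1100 | $\Delta_1+b_2$ | $\Delta_3-a_2$ |
| 1001 | $b_1-a_3$ | $\Delta_2+b_3-a_1$ |

Write the inequality of element $e$ as $\Psi_e(a_e,b_e)\ge\psi_e$. In each case, $\Psi_e$ is the corresponding linear part with any coordinate fixed by the box left out. On the box of $e$ we therefore have

$$\Lambda_\eta(\iota(a_e),\iota(b_e))=\kappa_e-\varepsilon\Psi_e(a_e,b_e)$$

for a constant $\kappa_e$ independent of ρ. Define $x_e=\kappa_e-\varepsilon\psi_e$ if $\eta=0$, and $x_e=1-\kappa_e+\varepsilon\psi_e$ if $\eta=1$. The inequality of (6) that involves $\Lambda_\eta$ is then exactly $\Psi_e\ge\psi_e$. By (7), the other inequality of (6) holds whenever (15) does.

Consequently, the ternary system is feasible if and only if $x$ lifts to a point of $E_Q^\pi$ whose auxiliary vectors lie in the images of the boxes under ι. Apply Lemma 8, taking for $y_e^-$ and $y_e^+$ the images of the lowest and highest corners of the box of $e$. The resulting poset has height at most 16, and the new coordinates do not depend on ρ. Finally, $\rho_R$ enters only the coordinate of $(R,\max R)$, with coefficient $\pm\varepsilon$, the sign depending only on π and on the type of the row. □

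## 7 The Polyhedral Dichotomy in the Natural Variables

The *length* of an integer system $Mz\le d$, $z\ge0$ is the total number of binary digits of the nonzero entries of $M$ and $d$. We assume that $M$ has no zero row or column.

**Theorem 10.** *Let π be a binary pattern of length $k\ge2$.*

*(i) For every finite poset $P$, the packing inequalities (8) and $0\le x\le1$ define $C_P^\pi$, and separation is solvable in strongly polynomial time.*

*(ii) If π is tame, then for every finite poset $P$ the minimal system defining $C_P^\pi$ is, up to complementation and reversal, the one given in Section 5. Its coefficients are integers of absolute value at most $|V|$, and separation is solvable in linear time.*

*(iii) If π is wild, the following hold with posets of height at most $k+12$ and implied constants depending only on $k$.*

- *(a) For all positive integers $m_1,\dots,m_r$, there is a poset $P$ of size $O(\sum_i\log(1+m_i))$ and a facet of $C_P^\pi$ whose coefficients at some $r$ elements form a nonzero multiple of $(m_1,\dots,m_r)$.*
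- *(b) From an integer system $Mz\le d$, $z\ge0$ of length $N$, one can compute with $O(N)$ arithmetic operations a poset $P$ of size $O(N)$ and a rational point $\bar x$ such that the system is feasible if and only if $\bar x\in C_P^\pi$.*

*Proof.* Part (i) is Theorem 4. Part (ii) follows from Lemmas 5–7 and the description for the pattern 10.

For (iii), we use the standard encoding of integer coefficients by equations in at most three variables, as in [5, 6]. An equation is a pair of rows of a ternary system. The equation $z+\bar z=1$ creates a complement, and two complements create a duplicate. A sum $y=z+z'$ is expressed by $z+z''+\bar y=1$, where $z''$ duplicates $z'$. The row $z\le0$ creates the constant zero.

By doubling and adding, a linear form with nonnegative integer coefficients can thus be represented by a variable. The number of new variables and rows is linear in the number of binary digits of the coefficients. No partial sum exceeds the value of the form, so a vector $z$ in the unit cube extends to the new variables exactly when that value is at most 1.

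(a) Represent $m\cdot z$ in this way, bound it above by $1/2$, and add the lower rows $z_i\ge\rho_i$. For $\rho\in[0,1]^r$, this system is feasible exactly when $m\cdot\rho\le1/2$. Apply Lemma 9, keeping all other right sides fixed, and substitute $x(\rho)$ into the facet inequalities of $C_P^\pi$. Together with $0\le\rho\le1$, the resulting inequalities define the full-dimensional polytope

$$\{\rho\in[0,1]^r:m\cdot\rho\le1/2\}.$$

The inequality $m\cdot\rho\le1/2$ defines a facet of this polytope and is not a bound of the cube. So one of the substituted inequalities is a positive multiple of it. The $\rho_i$ enter distinct coordinates with a common nonzero coefficient, which proves (a).

(b) The product of the numbers $1+|\mu|$, over all entries μ of $M$ and $d$, is at most $2^N$. Hence $2^N$ bounds the absolute value of every subdeterminant of $(M\ d)$, and also the sum of absolute values in each row. By Cramer's rule, a feasible system has a solution with $z\le2^N$.

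Put $\delta=4^{-N}$, and split $M=M^+-M^-$ into its positive and negative parts. After scaling by δ, the system is feasible exactly when some $z$ in the unit cube satisfies $M^+z\le1$, $M^-z\le1$ and

$$(M^+z)_i+\bigl(1-(M^-z)_i\bigr)\le1+\delta d_i\qquad\text{for all }i.$$

Once the two terms on the left are represented by variables, this is an upper row with right side in $[0,2]$. We obtain a ternary system of size $O(N)$, and Lemma 9 applies. □

To summarize, Theorems 2–4 answer the four questions of the Introduction for every binary pattern, and the theorem of Queyranne and Wolsey is the case $\pi=101$ of Theorem 10(ii). For wild patterns the description by packing inequalities is complete, but we do not claim that it is minimal. Taking $m=(1,2^N)$ in part (iii)(a) shows that the facets have polynomially bounded integer coefficients for all posets if and only if π is tame. Part (iii)(b) is a reduction rather than a lower bound on running time: linear time separation for any one wild pattern would decide the feasibility of every linear program with a number of arithmetic operations linear in its length.
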